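# The Limits of Balance for Transporting Experiments from a Gaussian Source Under Heavy Weights

Claude

*Autonomous unpublished manuscript*

## Abstract

Phan et al. (2021) reduce the variance of an importance-weighted treatment effect estimator by rerandomizing on the weighted covariates. We find the largest reduction that any design with equal groups can achieve when a few heavy units carry almost all of the squared weight. We assume linear outcomes, a standard Gaussian source in dimension $d$, and $o(\min\{\sqrt n,\ d/\log^2(nd)\})$ heavy units among $n$. The target distribution is otherwise arbitrary.

We prove asymptotically matching lower and upper bounds at every acceptance probability up to $1/2$. Averaged over directions of the outcome model, the best of all designs multiplies the variance due to imbalance by $(1-\sqrt{2n_{\rm eff}/(\pi d)})_+^2+o_P(1)$, where $n_{\rm eff}$ is Kish's effective sample size. If the largest weight is comparable to the Euclidean norm of the weights, we also solve, to leading order, the largest-eigenvalue problem left open by Phan et al. An optimal design has the same effect on imbalance as clipping the weights at an explicit level, and it adds no bias. For Pareto weights of index $\gamma\in(1,2)$, any constant-factor gain requires the logarithm of the expected number of draws to reach order $d^{\gamma/(2\gamma-2)}$, where the normal approximation suggests order $d$.

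## 1 Introduction

An experiment is hardest to generalize when the people who matter most are barely present in it. A trial may enroll only a handful of patients who resemble the population to be treated. An online test may reach few of the occasional users who make up most of the audience. Importance weighting gives these units very large weights, and their chance imbalance becomes a main source of error.

Phan et al. (2021) proposed Target Balance, which redraws the assignment until the weighted covariates are balanced. For one covariate, they prove that it is optimal among symmetric balance conditions with a given acceptance probability. For several covariates, their analysis of it uses a central limit theorem that excludes dominant weights. They leave open how to minimize the variance in the worst direction. When the weights in their simulations become large, they clip the weights and accept a bias.

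We ask how much of the imbalance caused by large weights can be removed by design alone.

**Contributions.** All results concern the estimator of Phan et al. and equal groups. They assume linear outcomes, a Gaussian source, and few heavy units (Assumptions 1–3), and the variance bounds are asymptotic.

- In Section 3 we define a radius $r_k$ and a balance condition, Excess Balance, with acceptance probability at least $e^{-k}$.
- In Section 5.2.1 we show that no design with that acceptance probability can lower the effective weights of the heavy units by more than $r_k$ in Euclidean norm (Theorem 1). Excess Balance attains every reduction within this radius (Theorem 2).
- In Section 5.2.2 we obtain the optimal average variance (Theorem 3). The imbalance can be removed to leading order exactly up to $d=(2/\pi)n_{\rm eff}$. Rerandomization with $e^{O(d)}$ expected draws gains nothing to leading order (Corollary 1).
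- In Section 5.2.3 we obtain the optimal worst-case variance, provided the largest weight is comparable to the norm of the weights (Theorem 4). It is attained by a design that imitates clipping.
- In Section 6 we verify the assumptions for Pareto weights and for Gaussian mean shifts when $d\gg\log^2 n$. In the Pareto case we find the threshold for the number of draws.

## 2 Problem Setting

We write $\|\cdot\|$ for the Euclidean norm of a vector and the operator norm of a matrix. We use $v_+$ for the entrywise positive part and $\circ$ for the entrywise product. Throughout, $g$ is a standard normal scalar. Limits are taken as the even integer $n$ tends to infinity. The dimension $d$, the target and the budget $k$ may depend on $n$. We write $A\asymp_P B$ if $A/B$ and $B/A$ are both $O_P(1)$.

We draw $n$ independent units from the source. Unit $i$ has covariates $X_i\in\mathbb R^d$ and importance weight $W_i=p_T(X_i)/p_S(X_i)$, where $p_S$ and $p_T$ are the source and target densities. Let
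$$W=(W_1,\dots,W_n),\qquad W_{\max}=\max_iW_i,\qquad n_{\rm eff}=\|W\|_1^2/\|W\|^2 .$$

**Assumption 1.** The ratio $p_T/p_S$ is known and the target has a finite mean. In both populations $Y^a=X^T\beta_a+\mathcal E_a$ for $a\in\{0,1\}$. Given $X$, the noise $\mathcal E_a$ has mean zero and variance $\sigma_a^2$.

**Assumption 2.** The source distribution of $X$ is $N(0,\mathbf I_d)$.

**Assumption 3.** For a deterministic threshold $t=t_n\ge1$, let $H=\{i:W_i\ge t\}$ be the heavy units, $m=|H|$, and $L$ the remaining, light, units. The threshold can be chosen so that $\mathbb P(m\ge1)\to1$ and, in probability,
$$\frac{\|W_L\|}{\|W\|}\to0,\qquad \frac{m\log^2(nd)}{d}\to0,\qquad \frac{m^2}{n}\to0 .$$

The weight may depend on all $d$ covariates in any measurable way. We write $X_H$ for the $d\times m$ matrix whose columns are the heavy covariates.

Let $Z_i=1$ for treatment and $Z_i=-1$ for control, and let $Y_i^*$ be the observed outcome. The estimator of the target average treatment effect is
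$$\hat\tau=\frac2n\sum_{i=1}^nZ_iW_iY_i^* .$$

Let $\Omega=\{z\in\{\pm1\}^n:\sum_iz_i=0\}$. Complete randomization is the uniform law $U$ on $\Omega$. A *design* is a law $\nu$ on $\Omega$ that is invariant under $z\mapsto-z$. It may depend on the covariates and on the target. Its imbalance covariance is
$$\Gamma_\nu=\mathbb E_\nu\,S(Z)S(Z)^T,\qquad S(z)=\sum_iz_iW_iX_i .$$

For $k\ge\log2$, let $\mathcal D_k$ be the set of designs with $\mathrm{KL}(\nu\|U)\le k$. A balance condition with acceptance probability $p$ has divergence $\log(1/p)$. Thus $\mathcal D_k$ contains every symmetric rerandomization scheme that needs at most $e^k$ draws on average. For $k=n\log2$ it contains all designs.

## 3 Designing for Heavy Weights

The covariate vectors of the heavy units are nearly orthogonal, so no choice of signs makes them cancel one another. Any cancellation must come from the light units. These contribute little variance when assigned at random, but they can push together in a chosen direction $u$.

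Unit $i$ can push by $W_i|\langle u,X_i\rangle|$, which is about $\sqrt{2/\pi}\,W_i$ on average. Lowering the heavy weights by a vector $a$ takes a push of length $\sqrt d\,\|a\|$. A limited number of draws restricts how closely the light signs can follow $u$. The next definition accounts for this.

**Definition 1 (Radius).** For a nonnegative vector $w$, let
$$\Phi_w(k)=\inf_{\mu>0}\ \mu\Big\{k+\sum_i\mathbb E_g\log\cosh(w_ig/\mu)\Big\},\qquad r_k=\frac{\Phi_W(k)}{\sqrt d}.$$

For $k\ge n\log2$, Lemma A.1 gives
$$r_k=\sqrt{\frac2{\pi d}}\;\|W\|_1 .\tag{1}$$

**Definition 2 (Excess Balance).** Given desired weights $\omega\in\mathbb R^H$, let
$$e(z)=\Big\|S(z)-\sum_{i\in H}z_i\omega_iX_i\Big\|,\qquad K=\big\lceil e^{-k}2^{-m}|\Omega|\big\rceil .$$
For each sign pattern on $H$, accept the $K$ assignments in $\Omega$ with that pattern that have the smallest $e(z)$. Break ties so that $z$ and $-z$ are accepted together. Draw uniformly from the accepted assignments.

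If $m=0$ or some pattern has fewer than $K$ assignments, we use $U$ instead. This has probability tending to zero. Otherwise the acceptance probability is at least $e^{-k}$, and the heavy units receive independent fair signs.

Rejection sampling can be avoided. The proof of Theorem 2 analyzes the following procedure, which has the same imbalance covariance to leading order.

1. Flip a fair coin for each heavy unit.
2. Solve the convex program (8) for a fractional assignment of the light units, and round its coordinates independently.
3. Move randomly chosen light units from the larger group until the groups are equal.

## 4 Related Work

**Generalization.** Assumption 1 is the linear model of Phan et al. (2021), who build on the weighting approach of Stuart et al. (2011). The effective sample size is due to Kish (1965), and clipping is analyzed by Ionides (2008). Chatterjee and Diaconis (2018) find the sample size at which importance sampling becomes accurate. Our examples lie above that size, but their squared weights do not concentrate. For sums of random exponentials this regime is studied by Ben Arous et al. (2005).

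**Experimental design.** Morgan and Rubin (2012) and Li et al. (2018) derive the variance reduction of rerandomization from a normal approximation. Wang and Li (2022) allow a growing dimension and a vanishing acceptance probability, and they also require that approximation. It fails when a bounded number of units dominate.

The Gram–Schmidt Walk of Harshaw et al. (2024) needs no such approximation. Applied to the weighted covariates, it guarantees a largest eigenvalue of at most $\max_i\|W_iX_i\|^2$. In our examples this is asymptotically the value for complete randomization. Zhang (2022) shows that, for general inputs, it is NP-hard to distinguish an optimum of zero from a constant fraction of this bound. Theorem 4 evaluates the optimum at this scale in our model. Cytrynbaum (2026) proves lower bounds over all designs for the unweighted estimator. There the obstacle is a nonparametric outcome class, while here it arises with linear outcomes.

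**Balancing random vectors.** Turner et al. (2020) determine the discrepancy of equally weighted Gaussian vectors for $d=o(n)$. The closest precursor of our formula is due to Stojnic (2013). For equal weights and $d\asymp n$, he uses Gordon's comparison inequality to obtain what amounts to the lower bound $(1-\sqrt{2n/(\pi d)})_+^2$. That bound is not tight in general for equal weights: it vanishes for $n\ge\pi d/2$, although a first-moment count leaves a positive fraction at every fixed $n/d$. We show that the same expression, with $n_{\rm eff}$ in place of $n$, is exact for heavy weights, including weights that depend on the covariates.

Splitting a signed sum into large and small coefficients is a classical device (Montgomery-Smith, 1990). Rounding a balanced fractional assignment also underlies the cube method (Deville and Tillé, 2004).

## 5 Analysis

Section 5.1 records that the design affects the mean squared error only through $\Gamma_\nu$. Section 5.2 determines how small $\Gamma_\nu$ can be. Proofs are in the supplement.

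### 5.1 Expectation

The following is the decomposition used by Phan et al., in our notation.

**Lemma 1.** *Under Assumption 1, $\hat\tau$ is unbiased for the target average treatment effect under every design. Its conditional mean given the covariates does not depend on the design. With $\beta=(\beta_0+\beta_1)/2$,*
$$\operatorname{var}(\hat\tau\mid X_1,\dots,X_n)=\frac4{n^2}\beta^T\Gamma_\nu\beta+\frac{2(\sigma_0^2+\sigma_1^2)}{n^2}\|W\|^2 .$$

### 5.2 Variance

#### 5.2.1 Attainable Effective Weights

For a heavy unit $i$, define its *effective weight* under $\nu$ by
$$\omega_i(\nu)=\frac1d\sqrt{X_i^T\Gamma_\nu X_i}.$$
This measures the imbalance that remains in the direction of $X_i$. Under complete randomization the vector of effective weights is close to $W_H$.

**Theorem 1 (Lower bound).** *Under Assumptions 2 and 3, for any sequence $k\ge\log2$,*
$$\sup_{\nu\in\mathcal D_k}\big\|(W_H-\omega(\nu))_+\big\|\le r_k+o_P(\|W\|).$$

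**Theorem 2 (Attainment).** *Under Assumptions 2 and 3, for any sequence $k\ge\log2$, the following holds uniformly over all $\omega$ with $0\le\omega\le W_H$ and $\|W_H-\omega\|\le r_k$. Every assignment accepted by Excess Balance has $e(z)=o_P(\sqrt d\,\|W\|)$. The resulting design $\nu\in\mathcal D_k$ satisfies $\|\omega(\nu)-\omega\|=o_P(\|W\|)$ and, in trace norm,*
$$\Gamma_\nu=\sum_{i\in H}\omega_i^2X_iX_i^T+o_P(d\|W\|^2).$$

The main difficulty is that the weights depend on the covariates. We condition on finely rounded weights, which reveal only $O(\log(nd))$ nats about each unit. Each covariate vector is then a Gaussian vector plus a short perturbation. The perturbations may add up to a large vector, but we show that they interact weakly with the random subspace spanned by the heavy units.

#### 5.2.2 The Average Direction

The average of $\beta^T\Gamma_\nu\beta$ over unit vectors $\beta$ is $\operatorname{tr}\Gamma_\nu/d$.

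**Theorem 3.** *Under Assumptions 2 and 3, for any sequence $k\ge\log2$,*
$$\min_{\nu\in\mathcal D_k}\frac{\operatorname{tr}\Gamma_\nu}{\operatorname{tr}\Gamma_U}=\Big(1-\frac{r_k}{\|W\|}\Big)_+^2+o_P(1).$$
*In particular, the minimum over all designs is*
$$\Big(1-\sqrt{\frac{2n_{\rm eff}}{\pi d}}\Big)_+^2+o_P(1).$$
*Excess Balance with $\omega^*=(1-r_k/\|W\|)_+W_H$ attains the minimum up to $o_P(1)$. Every design in $\mathcal D_k$ that does so has $\|\omega(\nu)-\omega^*\|=o_P(\|W\|)$.*

**Corollary 1.** *Under Assumptions 2 and 3, if $k=O(d)$, then $\operatorname{tr}\Gamma_\nu\ge(1-o_P(1))\operatorname{tr}\Gamma_U$ uniformly over $\nu\in\mathcal D_k$.*

Corollary 1 applies to Target Balance with acceptance probability $e^{-Cd}$, for any constant $C>0$. The variance factor given by the normal approximation at this acceptance probability is at most $e^{-2C}+o(1)$. Under heavy weights, none of that nominal gain is realized.

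#### 5.2.3 The Worst Direction

The maximum of $\beta^T\Gamma_\nu\beta$ over unit vectors is $\lambda_{\max}(\Gamma_\nu)$. Appendix A of Phan et al. leaves its minimization open. Define the clipping level
$$\theta_k=\min\Big\{\theta\ge0:\ \sum_{i=1}^n(W_i-\theta)_+^2\le r_k^2\Big\}.$$

**Theorem 4.** *Under Assumptions 2 and 3, suppose also that $\|W\|=O_P(W_{\max})$. For any sequence $k\ge\log2$,*
$$\min_{\nu\in\mathcal D_k}\frac{\lambda_{\max}(\Gamma_\nu)}{\lambda_{\max}(\Gamma_U)}=\Big(\frac{\theta_k}{W_{\max}}\Big)^2+o_P(1).$$
*Excess Balance with $\omega_i=\min(W_i,\theta_k)$ attains the minimum up to $o_P(1)$.*

To leading order, this design has the imbalance covariance of complete randomization with weights clipped at $\theta_k$. The estimator keeps the original weights, so it remains unbiased. Actual clipping also shrinks the noise term in Lemma 1, which no design can do.

The two criteria can call for different designs. Suppose the heavy weights are $(3,1,1,1,1,1,1,1)$ and $r_k=2$, in some common unit. Then $\theta_k=1$, and the optimal worst-case ratio is $1/9$. By Theorem 3, a design that minimizes the trace halves every effective weight, so its worst-case ratio is asymptotically at least $1/4$. This includes the Alternate Target Balance of Phan et al., which minimizes the trace among balance conditions.

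## 6 Examples

We consider two families of targets. In both, $\gamma\in(1,2)$ is fixed and $d/\log^2n\to\infty$.

**Pareto weights.** The source law of the weight is fixed, with $\mathbb P(W_1\ge x)\sim c_0x^{-\gamma}$ for some $c_0>0$.

**Mean shift.** The target is $N(\delta,\mathbf I_d)$, with $\sqrt{2\log n}/\|\delta\|\to\gamma$. After centering, this is the covariate model simulated by Phan et al. Their runs with $n=1000$ and coordinate shifts from $0.6$ to $0.9$ have this ratio between $1.3$ and $2$. Their dimension, $d=10$, is too small for our asymptotics.

**Lemma 2.** *Under Assumption 2, both families satisfy Assumption 3 and $\|W\|=O_P(W_{\max})$. For Pareto weights, $n_{\rm eff}\asymp_P n^{2-2/\gamma}$. For the mean shift, $n_{\rm eff}=n^{2(1-1/\gamma)^2+o_P(1)}$.*

For example, under a mean shift with $\gamma=3/2$, the transition from complete removal of the imbalance to no removal occurs at $d=n^{2/9+o(1)}$.

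**Corollary 2.** *Under Assumption 2, for Pareto weights with $d/\log^2n\to\infty$, let $k^*=d^{\gamma/(2\gamma-2)}$. The optimal ratios in Theorems 3 and 4 tend to $1$ in probability if $\min(k,n)/k^*\to0$. They tend to $0$ in probability if $\min(k,n)/k^*\to\infty$.*

Thus for $\gamma=5/4$, no symmetric balance condition with $\exp(o(d^{5/2}))$ expected draws gains a constant factor.

## 7 Conclusion

For a Gaussian source with few heavy units, one explicit radius describes how far a design can lower the effective weights. Proportional shrinkage within this radius minimizes the average variance. When the largest weight is comparable to the norm, clipping within it minimizes the worst-case variance.

The results are first order, conditional on the covariates, and specific to the importance-weighted estimator. They do not limit regression adjustment. We have not treated non-Gaussian sources, dimensions $d=O(\log^2n)$, or weights whose squares are spread over order $d$ units or more.

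---

# Supplement

Section A contains the tools. Sections B, C and D prove the results of Section 5, and Section E proves those of Section 6.

## A Preliminary Results

Let $\varphi(x)=\log\cosh x$. For $q\in[-1,1]$, let
$$h(q)=\tfrac{1+q}2\log(1+q)+\tfrac{1-q}2\log(1-q).$$
This is the divergence of a sign with mean $q$ from a fair sign. The two functions are convex conjugates:
$$xq\le\varphi(x)+h(q),\quad\text{with equality at } q=\tanh x.\tag{2}$$

We use three published results.

- **(T1)** (Talagrand, 1996.) For any law $Q$ on $\mathbb R^d$, there is a coupling of $X\sim Q$ and $G\sim N(0,\mathbf I_d)$ with $\mathbb E\|X-G\|^2\le2\,\mathrm{KL}(Q\|N(0,\mathbf I_d))$.
- **(T2)** (Davidson and Szarek, 2001.) For $m\le d$, all singular values of a $d\times m$ standard Gaussian matrix lie within $\sqrt m+x$ of $\sqrt d$, with probability at least $1-2e^{-x^2/2}$.
- **(T3)** (Symmetrization and contraction; Ledoux and Talagrand, 1991, Lemma 6.3 and Theorem 4.12.) Let $A_i$ be independent random vectors, let $\psi$ be 1-Lipschitz with $\psi(0)=0$, and let $F(y)=\sum_i\psi(\langle y,A_i\rangle)$. Then
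$$\mathbb E\sup_{\|y\|\le1}|F(y)-\mathbb EF(y)|\le4\Big(\sum_i\mathbb E\|A_i\|^2\Big)^{1/2}.$$

We apply (T3) with $\psi(x)=\mu\varphi(x/\mu)$.

**Lemma A.1.** *Let $w\ge0$ have $n_+$ nonzero entries, and let $k>0$.*

*(a) $\Phi_w(k)$ is subadditive in $k$, and is nondecreasing and homogeneous in $w$. Also $\Phi_w(k)\le\sqrt{2k}\,\|w\|$, and $\Phi_w(k)\le\Phi_{w'}(k)+\|w-w'\|_1$ for any $w'\ge0$.*

*(b) There are odd functions $f_i:\mathbb R\to[-1,1]$ with*
$$\sum_i\mathbb Eh(f_i(g))\le k,\qquad\sum_iw_i\mathbb E[gf_i(g)]=\Phi_w(k),\qquad\sum_iw_i\big(\mathbb Ef_i(g)^2\big)^{1/2}\le3\Phi_w(k).$$

*(c) If $k\ge n_+\log2$, then $\Phi_w(k)=\sqrt{2/\pi}\,\|w\|_1$.*

*Proof.* As a function of $k$, $\Phi_w$ is nonnegative and is an infimum of affine functions. It is therefore concave and subadditive. Homogeneity follows by rescaling $\mu$. The rest of (a) holds because $\varphi$ is 1-Lipschitz, increasing in $|x|$, and at most $x^2/2$.

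By (2), any $f_i$ with $\sum_i\mathbb Eh(f_i(g))\le k$ satisfy $\sum_iw_i\mathbb E[gf_i(g)]\le\Phi_w(k)$.

If $k\ge n_+\log2$, take $f_i(x)=\operatorname{sign}(w_ix)$. This gives $\Phi_w(k)\ge\sqrt{2/\pi}\,\|w\|_1$. Letting $\mu\to0$ in Definition 1 gives the reverse inequality, which proves (c).

Otherwise take $f_i(x)=\tanh(w_ix/\mu)$. As $\mu$ runs over $(0,\infty)$, the sum $\sum_i\mathbb Eh(f_i(g))$ moves continuously from $n_+\log2$ to $0$. Choose $\mu$ so that it equals $k$. Equality in (2) then gives $\sum_iw_i\mathbb E[gf_i(g)]=\Phi_w(k)$.

In both cases $f_i$ is nondecreasing and concave on $[0,\infty)$. Hence, for $x>0$,
$$f_i(1)\min(1,x)\le f_i(x)\le f_i(1)\max(1,x).$$
We have $\mathbb E\max(1,g^2)\le2$ and $\mathbb E[|g|\min(1,|g|)]=\mathbb P(|g|\le1)>0.68$. Thus $(\mathbb Ef_i(g)^2)^{1/2}\le3\,\mathbb E[gf_i(g)]$, which completes (b). ∎

From now on, $w$ denotes the rounded weights:
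$$w_i=t\,e^{\lfloor d\log(W_i/t)\rfloor/d}\ \text{ if }W_i\ge n^{-2},\qquad w_i=0\ \text{ otherwise}.$$
Then $w_i\le W_i\le e^{1/d}w_i+n^{-2}$ and $H=\{i:w_i\ge t\}$. Put $V_i=W_iX_i\mathbf 1\{w_i>0\}$.

**Lemma A.2.** *Let $\Delta=C\log(nd)\ge1$ for a sufficiently large absolute constant $C$. With probability tending to one, $w$ has the following property. Conditionally on $w$, there are independent triples $(X_i,G_i,D_i)$ with*
$$G_i\sim N(0,\mathbf I_d),\qquad V_i=w_i(G_i+D_i),\qquad\mathbb E\|X_i-G_i\|^2\le\Delta,\qquad\mathbb E\|D_i\|^2\le\Delta .$$

*Proof.* Since $\mathbb EW_i=1$, we have $\mathbb P(W_{\max}>n^2)\le1/n$. On $\{W_i\le n^2\}$ the rounded weight takes at most $4d\log n+3$ values. Call such a value rare if its probability is below $(nd)^{-2}$. The probability that some unit takes a rare value is at most $n(4d\log n+3)/(nd)^2\to0$.

Outside these two events, condition on $w$. The $X_i$ remain independent, and each has density at most $(nd)^2$ with respect to $N(0,\mathbf I_d)$. Applying (T1) to each unit separately gives $\mathbb E\|X_i-G_i\|^2\le4\log(nd)$.

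Let $D_i=(W_i/w_i)X_i-G_i$ if $w_i>0$, and $D_i=0$ otherwise. Then $\|D_i\|\le e\|X_i-G_i\|+(2/d)\|G_i\|$, which gives the last bound. ∎

**Conventions for Sections C and D.** We condition on $w$ and set
$$s=\sqrt d\,\|w\|,\qquad\varepsilon=\max\Big\{\Delta\sqrt{\frac md},\ \frac{\|w_L\|}{\|w\|},\ \frac m{\sqrt n}\Big\},\qquad\Phi_L=\Phi_{w_L}(k).$$
When $m\ge1$, we have $\|w\|\ge1$ and $\|W-w\|\le(2/d+n^{-3/2})\|w\|$. So Assumption 3 gives $\varepsilon\to0$ in probability.

It therefore suffices to prove each claim along every deterministic sequence of vectors $w$ that satisfy Lemma A.2 and have $m\ge1$ and $\varepsilon\to0$. We write $\mathbb E_L$ for expectation over the light triples with the heavy ones held fixed. All $O_P$ terms below are uniform over designs, sign patterns and choices of $\omega$.

We have $\|X_H-G_H\|=O_P(\sqrt{m\Delta})=O_P(\varepsilon\sqrt d)$. By (T2),
$$\text{all singular values of }X_H\text{ and }G_H\text{ are }\sqrt d\,(1+O_P(\varepsilon)).\tag{3}$$
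Since eventually $\Delta\le d$,
$$\sum_{i\in L}\mathbb E\|V_i\|^2\le4\varepsilon^2s^2,\qquad\sum_i\|W_iX_i-V_i\|\le n^{-2}\sum_i\|X_i\|=O_P(\varepsilon s).\tag{4}$$
Finally, $\|w_H\|_1\le\sqrt m\,\|w\|\le\varepsilon s$, so Lemma A.1(a) gives
$$\Phi_L\le\sqrt d\,r_k\le e^{1/d}\Phi_L+O(\varepsilon s).\tag{5}$$

## B Proofs of Section 5.1

*Proof of Lemma 1.* Let $\mathcal E_i^*$ be the noise in the observed outcome. Then
$$\hat\tau=\frac1n\sum_iW_iX_i^T(\beta_1-\beta_0)+\frac2n\beta^TS(Z)+\frac2n\sum_iZ_iW_i\mathcal E_i^* .$$
The first term depends only on the covariates, and its expectation is the target effect. The second has conditional mean zero by symmetry. The third has mean zero given the covariates and $Z$, so it is conditionally uncorrelated with the second. Each unit is treated with probability $1/2$, which gives the stated variance. ∎

## C Proofs of Section 5.2.1

*Proof of Theorem 1.* Let $\kappa=\max(\sqrt d,\|X_H\|)$. The set $\mathcal Y=\{X_Hv/\kappa:\|v\|\le1\}$ lies in the unit ball. Put $k'=k+\log(n+1)$. Choose $\mu>0$, depending only on $w$ and $k$, so that
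$$B:=\mu\Big\{k'+\sum_{i\in L}\mathbb E\varphi(w_ig/\mu)\Big\}\le\Phi_{w_L}(k')+\varepsilon s .$$
By Lemma A.1(a) and (5),
$$B\le\Phi_L+\sqrt{2\log(n+1)}\,\|w\|+\varepsilon s\le\sqrt d\,r_k+O(\varepsilon s).$$

*Step 1: the light units in the heavy directions.* Let $F(y)=\mu\sum_{i\in L}\varphi(\langle y,V_i\rangle/\mu)$. For $i\in L$, put $\xi_i^2=\mathbb E_L\|X_H^TD_i\|^2/d$. Then $\mathbb E_L\langle y,D_i\rangle^2\le\xi_i^2$ for all $y\in\mathcal Y$. Writing $X_H=G_H+(X_H-G_H)$ and using independence,
$$\mathbb E\xi_i^2\le\frac{2m\Delta+2m\Delta^2}{d}\le4\varepsilon^2 .$$

Since $|\varphi'(x)|\le\min(1,|x|)$,
$$\varphi(x+x')\le\varphi(x)+|x'|\min(1,|x|+|x'|).$$
Also, for $\lambda\ge0$,
$$\mathbb E\varphi(\lambda g)\ge\mathbb P(|g|\ge1)\,\varphi(1)\min(\lambda,\lambda^2)\ge\tfrac1{10}\min(\lambda,\lambda^2).$$
Take $\lambda=w_i/\mu$ and $y\in\mathcal Y$. Under $\mathbb E_L$, $\langle y,G_i\rangle$ is a centered normal variable with variance at most one. By Cauchy–Schwarz,
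$$\mathbb E_L\varphi(\langle y,V_i\rangle/\mu)\le\mathbb E\varphi(\lambda g)+(\xi_i+\xi_i^2)\min(\lambda,\lambda^2)\le\big(1+10(\xi_i+\xi_i^2)\big)\mathbb E\varphi(\lambda g).$$
Summing over $i$ and applying Markov's inequality gives
$$\mu k'+\sup_{y\in\mathcal Y}\mathbb E_LF(y)\le(1+O_P(\varepsilon))B.$$
By (T3) and (4),
$$\mu k'+\sup_{y\in\mathcal Y}F(y)\le(1+O_P(\varepsilon))\sqrt d\,r_k+O_P(\varepsilon s).\tag{6}$$

*Step 2: testing a design.* Fix $\nu\in\mathcal D_k$ and a unit vector $a\in\mathbb R^H$ with $a\ge0$. Let $y(z)=X_H(a\circ z_H)/\kappa$, which lies in $\mathcal Y$.

Since $|\Omega|\ge2^n/(n+1)$, the divergence of $\nu$ from the law $U_0$ of independent fair signs is at most $k'$. Apply the Gibbs inequality $\mathbb E_\nu\psi\le\mathrm{KL}(\nu\|U_0)+\log\mathbb E_{U_0}e^\psi$ to
$$\psi(z)=-\frac1\mu\Big\langle y(z),\sum_{i\in L}z_iV_i\Big\rangle .$$
Averaging $e^\psi$ over the light signs gives $e^{F(y(z))/\mu}$. Hence
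$$-\mathbb E_\nu\Big\langle y(Z),\sum_{i\in L}Z_iV_i\Big\rangle\le\mu k'+\sup_{y\in\mathcal Y}F(y).\tag{7}$$

For the heavy units, (3) gives, for every $z$,
$$\Big\langle y(z),\sum_{i\in H}z_iW_iX_i\Big\rangle=\frac d\kappa\langle a,W_H\rangle+O_P(\varepsilon s).$$
On the other hand,
$$\mathbb E_\nu\langle y(Z),S(Z)\rangle\le\frac1\kappa\sum_{i\in H}a_i\,\mathbb E_\nu|\langle X_i,S(Z)\rangle|\le\frac d\kappa\langle a,\omega(\nu)\rangle .$$
Combine the last two displays with (4), (6), (7) and $\kappa=\sqrt d\,(1+O_P(\varepsilon))$. This gives
$$\langle a,W_H-\omega(\nu)\rangle\le(1+O_P(\varepsilon))r_k+O_P(\varepsilon\|W\|).$$

Maximizing over $a$ gives the same bound for $\|(W_H-\omega(\nu))_+\|$. This proves the theorem when $r_k\le\|W\|$. When $r_k>\|W\|$ the theorem is immediate, because that norm is at most $\|W\|$. ∎

For Theorem 2 we first construct a fractional assignment. Set
$$\eta=\varepsilon^{1/5},\qquad c=\varepsilon s/\sqrt n,\qquad V_i^+=(V_i,c)\in\mathbb R^{d+1}.$$
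The extra coordinate tracks the group sizes. By (4), $\sum_{i\in L}\mathbb E\|V_i^+\|^2\le5\varepsilon^2s^2$.

**Lemma C.1.** *Let $a\in\mathbb R^H$ satisfy $\|a\|\le\min(r_k,\|W\|)$. Put $b=-(1-\eta)X_Ha$ and $\mu=\eta^3s/k$. Let $q$ solve*
$$\min_{q\in[-1,1]^L}\ \Big\|(b,0)-\sum_{i\in L}q_iV_i^+\Big\|+\mu\sum_{i\in L}h(q_i).\tag{8}$$
*Then, uniformly in $a$, the norm in (8) is $O_P(\eta^3s)$, and $\sum_{i\in L}h(q_i)\le(1-\eta+O_P(\eta^2))k$.*

*Proof. Step 1: a solution in expectation.* Let $R=\min(\Phi_L,s)$, and let $\Pi$ be the orthogonal projection onto the column space of $G_H$. By (3) and (5),
$$\|G_Ha\|\le R+O_P(\varepsilon s),\qquad\|X_Ha-G_Ha\|=O_P(\varepsilon s).$$
So $b$ is within $O_P(\varepsilon s)$ of a vector $\vartheta\Phi_Lu$, where $u=\Pi u$ is a unit vector and $0\le\vartheta\le(1-\eta)R/\Phi_L$. If $\Phi_L=0$, we read $R/\Phi_L$ as zero.

Take the functions $f_i$ of Lemma A.1(b) for $w_L$, and set $q_i^*=\vartheta f_i(\langle u,G_i\rangle)$. Below, $\mathbb E_L$ treats $u$ and $\vartheta$ as fixed parameters, and the bounds hold for all their values at once. Since $f_i$ is odd and $h$ is convex with $h(0)=0$,
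$$\mathbb E_Lq_i^*=0,\qquad\sum_{i\in L}\mathbb E_Lh(q_i^*)\le(1-\eta)k,\qquad\sum_{i\in L}w_i\mathbb E_L[q_i^*G_i]=\vartheta\Phi_Lu .$$

To control the perturbations, let
$$\zeta_i^2=\mathbb E_L\big\|\mathbb E_L[D_i\mid\Pi G_i]-\mathbb ED_i\big\|^2 .$$
The range of $\Pi$ is a uniformly random $m$-dimensional subspace, independent of the light triples. It can be extended to $\lfloor d/m\rfloor$ mutually orthogonal subspaces, each with this same law and all independent of the light triples.

Given these subspaces, the projections of $G_i$ onto them are independent. The corresponding centered conditional expectations of $D_i$ are therefore projections of $D_i$ onto mutually orthogonal subspaces of $L^2$. By Bessel's inequality, their squared norms sum to at most $\Delta$. Hence
$$\mathbb E\zeta_i^2\le\frac{\Delta}{\lfloor d/m\rfloor}\le2\varepsilon^2 .$$

Since $q_i^*$ is a centered function of $\Pi G_i$, Cauchy–Schwarz gives
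$$\Big\|\sum_{i\in L}w_i\mathbb E_L[q_i^*D_i]\Big\|\le\frac R{\Phi_L}\sum_{i\in L}w_i\big(\mathbb Ef_i(g)^2\big)^{1/2}\zeta_i .$$
The right side does not depend on $u$ or $\vartheta$. By Lemma A.1(b), its expectation is at most $3\sqrt2\,\varepsilon s$. Consequently
$$\Big\|(b,0)-\sum_{i\in L}\mathbb E_L[q_i^*V_i^+]\Big\|=O_P(\varepsilon s).\tag{9}$$

*Step 2: passing to the sample.* Let $F(y)=\mu\sum_{i\in L}\varphi(\langle y,V_i^+\rangle/\mu)$. By (2) and (9), for all $\|y\|\le1$,
$$\langle y,(b,0)\rangle\le\mathbb EF(y)+\mu(1-\eta)k+O_P(\varepsilon s).$$
By (T3), we may replace $\mathbb EF(y)$ by $F(y)$ at a further cost of $O_P(\varepsilon s)$.

Write the norm in (8) as a maximum over $\|y\|\le1$. The resulting objective is continuous, convex in $q$ and affine in $y$, and both domains are compact and convex. By the minimax theorem and (2), the value of (8) equals
$$\max_{\|y\|\le1}\big\{\langle y,(b,0)\rangle-F(y)\big\}\le\mu(1-\eta)k+O_P(\varepsilon s).$$
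Both terms in (8) are nonnegative, so each obeys this bound. The claims follow from $\mu k=\eta^3s$ and $\varepsilon s=\eta^2\mu k$. ∎

*Proof of Theorem 2.* Fix $\omega$ and a pattern $z_H$. Put $a=(W_H-\omega)\circ z_H$ and $b=-(1-\eta)X_Ha$. Then $\|a\|\le\min(r_k,\|W\|)$. By (3) and (4), every assignment with this pattern satisfies
$$e(z)\le\Big\|\sum_{i\in L}z_iV_i-b\Big\|+O_P(\eta s).\tag{10}$$

If $k\ge\eta^{-2}$, take $q$ from Lemma C.1. If $k<\eta^{-2}$, take $q=0$. In the second case Lemma A.1(a) and $d^{-1/2}\le\varepsilon$ give
$$\|b\|=O_P(\sqrt k\,\|W\|)=O_P(\eta^4s).$$
So in both cases the norm in (8) is $O_P(\eta^3s)$.

*Step 1: rounding.* Draw independent signs $Z_i'$ with means $q_i$, for $i\in L$. The rounding error has mean square at most $\sum_{i\in L}\|V_i^+\|^2$. Thus $\sum_{i\in L}Z_i'V_i^+-(b,0)$ has root mean square $O_P(\eta^3s)$.

Let $J=\frac12|\sum_{i\in H}z_i+\sum_{i\in L}Z_i'|$. The last coordinate, together with $cm\le\varepsilon s$, shows that $cJ$ has root mean square $O_P(\eta^3s)$.

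*Step 2: equalizing the groups.* For large $n$, the larger group contains at least $n/2+J-m\ge\max(J,n/4)$ light units. Flip $J$ of them, chosen uniformly. Each light unit is flipped with probability at most $4J/n$. By Cauchy–Schwarz, given $Z'$, the mean squared change in the signed sum is at most
$$\frac{16J^2}{n}\sum_{i\in L}\|V_i\|^2=O_P(1)\,c^2J^2 .$$

Let $Q$ be the resulting law on the assignments in $\Omega$ with pattern $z_H$. Under $Q$, the norm on the right of (10) has root mean square $O_P(\eta^3s)$. Let $\mathcal A$ be the set of assignments with this pattern for which that norm is at most $\eta s$. By Markov's inequality, $Q(\mathcal A)\ge1-O_P(\eta^2)$. By (10), $e(z)=O_P(\eta s)$ on $\mathcal A$.

*Step 3: counting.* Let $U'$ be uniform on the assignments in $\Omega$ with pattern $z_H$. Step 2 commutes with permutations of $L$, so it maps independent fair light signs to $U'$. Two applications of the data processing inequality give
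$$Q(\mathcal A)\log\frac1{U'(\mathcal A)}-\log2\le\mathrm{KL}(Q\|U')\le\sum_{i\in L}h(q_i).$$

If $k\ge\eta^{-2}$, this yields $\log(1/U'(\mathcal A))\le(1-\eta+O_P(\eta^2))k$. Since $\eta k\ge1/\eta$, this is at most $k-1$ with probability tending to one. If $k<\eta^{-2}$, then $Q=U'$, so $U'(\mathcal A)\ge3/4$ with probability tending to one. As $k\ge\log2$, both cases give $U'(\mathcal A)\ge\frac32e^{-k}$.

The probability of any given pattern under $U$ is at least
$$\prod_{j=0}^{m-1}\frac{n/2-j}{n}\ge2^{-m}(1-m^2/n).$$
Hence $|\mathcal A|\ge e^{-k}2^{-m}|\Omega|$ for large $n$, and so $|\mathcal A|\ge K$. With probability tending to one, this holds for all patterns and all $\omega$ at once. Every accepted assignment therefore has $e(z)=O_P(\eta s)$.

*Step 4: the covariance.* On the accepted set, $S(z)$ is within $o_P(s)$ of $X_H(\omega\circ z_H)$, which has norm $O_P(s)$. The heavy signs are independent and fair, so the trace norm statement follows.

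By (3), $X_H^TS(z)/d$ is within $o_P(\|W\|)$ of $\omega\circ z_H$. The $i$th coordinates of these two vectors have $L^2(\nu)$ norms $\omega_i(\nu)$ and $\omega_i$. The triangle inequality in each coordinate gives $\|\omega(\nu)-\omega\|=o_P(\|W\|)$. ∎

Step 4 needs only a mean square bound on $e(Z)$. It therefore also applies when we draw fair heavy signs and then draw from $Q$. This law is symmetric, because the minimizer of (8) is unique and odd in $b$. It is the procedure described in Section 3, with $q=0$ when $k<\eta^{-2}$.

## D Proofs of Sections 5.2.2 and 5.2.3

We first compute the benchmark. With $v_i=W_iX_i$,
$$\Gamma_U=\frac n{n-1}\Big(\sum_iv_iv_i^T-\frac1n\Big(\sum_iv_i\Big)\Big(\sum_iv_i\Big)^T\Big).$$
By (4), $\sum_{i\in L}\|v_i\|^2=o_P(s^2)$. Also,
$$\frac1n\Big\|\sum_iv_i\Big\|^2\le\frac{2m}n\sum_{i\in H}\|v_i\|^2+2\sum_{i\in L}\|v_i\|^2=o_P(s^2).$$
Thus $\Gamma_U=\sum_{i\in H}v_iv_i^T+o_P(s^2)$ in trace norm. By (3),
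$$\operatorname{tr}\Gamma_U=d\|W\|^2+o_P(s^2),\qquad\lambda_{\max}(\Gamma_U)=dW_{\max}^2+o_P(s^2).\tag{11}$$

In the same way, Theorem 2 shows that Excess Balance has
$$\operatorname{tr}\Gamma_\nu=d\|\omega\|^2+o_P(s^2),\qquad\lambda_{\max}(\Gamma_\nu)=d\max_i\omega_i^2+o_P(s^2).\tag{12}$$

For any design, the diagonal entries of $X_H^T\Gamma_\nu X_H$ are $d^2\omega_i(\nu)^2$. So (3) gives
$$\operatorname{tr}\Gamma_\nu\ge(1-o_P(1))\,d\|\omega(\nu)\|^2,\qquad\lambda_{\max}(\Gamma_\nu)\ge(1-o_P(1))\,d\max_i\omega_i(\nu)^2.\tag{13}$$

*Proof of Theorem 3.* Entrywise, $W_H\le\omega(\nu)+(W_H-\omega(\nu))_+$. Theorem 1 therefore gives
$$\|\omega(\nu)\|\ge\|W\|-r_k-o_P(\|W\|).$$
With (11) and (13), this is the lower bound. The vector $\omega^*$ satisfies the conditions of Theorem 2, so (12) gives the upper bound. The formula for all designs follows from (1).

Let $\rho=(1-r_k/\|W\|)_+$, and suppose that $\nu$ attains the minimum up to $o_P(1)$. By (13), $\|\omega(\nu)\|\le(\rho+o_P(1))\|W\|$. By Theorem 1 and Cauchy–Schwarz,
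$$\rho\,\langle W_H,\omega(\nu)\rangle\ge(\rho^2-o_P(1))\|W\|^2 .$$
Expanding $\|\omega(\nu)-\rho W_H\|^2$ now shows that it is $o_P(\|W\|^2)$. ∎

*Proof of Corollary 1.* By Lemma A.1(a),
$$r_k\le\frac{\|W_H\|_1+\sqrt{2k}\,\|W_L\|}{\sqrt d}\le\sqrt{\frac md}\,\|W\|+\sqrt{\frac{2k}d}\,\|W_L\|=o_P(\|W\|).$$
The claim follows from Theorem 3. ∎

*Proof of Theorem 4.* The vector $\omega_i=\min(W_i,\theta_k)$ satisfies the conditions of Theorem 2. By (12), its design has largest eigenvalue at most $d\theta_k^2+o_P(s^2)$.

For the lower bound, take $\nu\in\mathcal D_k$ and let $\theta'=\max_i\omega_i(\nu)$. By Theorem 1,
$$\|(W-\theta')_+\|\le\|(W_H-\omega(\nu))_+\|+\|W_L\|\le r_k+o_P(\|W\|).$$
Suppose $\theta'<\theta_k$. Then $0<\theta_k\le W_{\max}$ and $\|(W-\theta_k)_+\|=r_k\le\|W\|$. Lowering the level from $\theta_k$ to $\theta'$ decreases no coordinate and increases the largest by $\theta_k-\theta'$. Hence
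$$\|(W-\theta')_+\|^2\ge r_k^2+(\theta_k-\theta')^2 .$$
So in all cases $\theta'\ge\theta_k-o_P(\|W\|)$. By (13), $\lambda_{\max}(\Gamma_\nu)\ge d\theta_k^2-o_P(s^2)$.

Divide both bounds by $\lambda_{\max}(\Gamma_U)$, using (11) and $s^2=O_P(dW_{\max}^2)$. ∎

## E Proofs of Section 6

*Proof of Lemma 2.* For each family we find a scale $M_n\to\infty$ such that, for every fixed $x>0$,
$$n\,\mathbb P(W_1\ge xM_n)\to x^{-\gamma},\qquad\limsup_n\frac{n\,\mathbb E[W_1^2;\,W_1<xM_n]}{M_n^2}\le\frac{\gamma\,x^{2-\gamma}}{2-\gamma}.\tag{14}$$
The first limit gives $W_{\max}\asymp_PM_n$. The second, with $x$ large, then gives $\|W\|\asymp_PM_n$.

Take $t=x_nM_n$ with $x_n\to0$ sufficiently slowly. Then $t\ge1$ for large $n$, $\mathbb P(m\ge1)\to1$, $m=O_P(x_n^{-\gamma})$, and $\|W_L\|^2=O_P(x_n^{2-\gamma}M_n^2)$. Since $d/\log^2(nd)\to\infty$, Assumption 3 follows.

*Pareto weights.* Integrating the tail gives (14) with $M_n=(c_0n)^{1/\gamma}$. The law of large numbers gives $\|W\|_1/n\to1$. Hence $n_{\rm eff}\asymp_Pn^{2-2/\gamma}$.

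*Mean shift.* Put $\sigma=\|\delta\|$, so that $W_1$ has the law of $e^{\sigma g-\sigma^2/2}$. Define $u$ by $n\,\mathbb P(g\ge u)=1$. Then $u/\sigma\to\gamma$. Let
$$M_n=e^{\sigma u-\sigma^2/2}=n^{(2\gamma-1)/\gamma^2+o(1)},\qquad u_x=u+\frac{\log x}{\sigma}.$$
Mills' ratio gives $n\,\mathbb P(g\ge u_x)\to x^{-\gamma}$. Writing $\phi$ for the normal density, it also gives
$$n\,\mathbb E[W_1^2;\,g<u_x]=ne^{\sigma^2}\mathbb P(g<u_x-2\sigma)\le(xM_n)^2\frac{n\phi(u_x)}{2\sigma-u_x}\sim M_n^2\,\frac{\gamma\,x^{2-\gamma}}{2-\gamma}.$$
This proves (14).

The weights below $M_n$ have a sum with mean $n\,\mathbb P(g<u-\sigma)=n-o(n)$ and variance $O(M_n^2)=o(n^2)$. The remaining weights have a sum with mean $o(n)$. Thus $\|W\|_1/n\to1$ in probability, and
$$n_{\rm eff}\asymp_Pn^2/M_n^2=n^{2(1-1/\gamma)^2+o(1)}.\qquad∎$$

*Proof of Corollary 2.* We show that
$$\Phi_W(k)\asymp_Pn^{1/\gamma}\min(k,n)^{1-1/\gamma}.\tag{15}$$

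For the upper bound, use $\mathbb P(W_1\ge x)\le Cx^{-\gamma}$ and $\varphi(x)\le\min(|x|,x^2)$. Since $1<\gamma<2$, integrating the tail gives $\mathbb E\varphi(W_1g/\mu)\le C'\mu^{-\gamma}$. Taking $\mu=(n/k)^{1/\gamma}$ yields $\mathbb E\Phi_W(k)=O(n^{1/\gamma}k^{1-1/\gamma})$. For $k>n$, use $\Phi_W(k)\le\|W\|_1=O_P(n)$ instead.

For the lower bound, let $j=\min(\lfloor k/\log2\rfloor,n)\ge1$. By Lemma A.1(a) and (c), $\Phi_W(k)$ is at least $\sqrt{2/\pi}$ times the sum of the $j$ largest weights. The number of weights at or above $x(n/j)^{1/\gamma}$ is binomial, with mean at least $c_1\min(jx^{-\gamma},n)$ for a constant $c_1\in(0,1)$.

For small fixed $x$ and large $n$, Chebyshev's inequality shows that this number is at least $c_1j/2$ with probability arbitrarily close to one. The $j$ largest weights then sum to at least $(c_1x/2)\,n^{1/\gamma}j^{1-1/\gamma}$. This proves (15).

Since $\|W\|\asymp_PW_{\max}\asymp_Pn^{1/\gamma}$,
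$$\frac{r_k}{\|W\|}\asymp_P\frac{r_k}{W_{\max}}\asymp_P\Big(\frac{\min(k,n)}{k^*}\Big)^{1-1/\gamma}.$$
If this tends to zero, both optimal ratios tend to one, by Theorems 3 and 4 and the bounds $W_{\max}-r_k\le\theta_k\le W_{\max}$. If it tends to infinity, then $r_k\ge\|W\|$ and $\theta_k=0$ with probability tending to one, so both ratios tend to zero. ∎
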